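\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{How much non-determinism can opinion dynamics tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{$\eps$-non-deterministic Hegselmann-Krause system}, each of $n$ agents heads for the mass center of the agents within unit distance, and an adversary multiplies the length of its step by a factor in $[1-\eps,1+\eps]$. Bhattacharyya and Shiragur proved polynomial-time convergence on the line for $\eps<1/(4n^2)$ and asked for a wider range of $\eps$. We show that the threshold on the line is exactly $1/2$. For $\eps\le 1/2$, every trajectory converges and the communication graph stabilizes in polynomial time, which is $O(n^4)$ for fixed $\eps<1/2$. For every $\eps>1/2$, some finite population has a periodic trajectory in which no agent ever rests.

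The same authors extended their theorem to an adversary who perturbs the influence of each neighbor separately. We show that this model is more fragile. On the line it has non-constant periodic trajectories for every $\eps>1/3$. In the plane it has them for \emph{every} $\eps>0$, with $O(\eps^{-22})$ agents. Hence, in dimension two and higher, the noise that this model tolerates is polynomially small in $n$.
\end{abstract}

\section{Introduction}

People do not compute exact averages. A model of opinion formation that is based on averaging is therefore convincing only if its predictions survive when agents under-react or over-react to what they hear. This paper is about how large such errors can be before the most basic prediction, that opinions eventually settle, becomes false.

We work with the \emph{Hegselmann-Krause} (HK) system \cite{HK02}. There are $n$ agents, and agent $i$ holds the opinion $x_t(i)\in\R^d$ at time $t$. It \emph{sees} the agents in $\cN_t(i)=\{j:\|x_t(j)-x_t(i)\|_2\le1\}$, a set that includes $i$. This relation defines the \emph{communication graph} $G_t$. At each step, all agents simultaneously move to the mass centers of the agents they see. The system freezes within $O(n^4)$ steps in any dimension \cite{Mar16}. On the line it freezes within $O(n^3)$ steps \cite{BBCN13,MT13}. Ye and Goel \cite{YG26} recently showed that this is tight, improving the quadratic lower bound of \cite{WH15}.

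Bhattacharyya and Shiragur \cite{BS15} introduced two versions of the system with adversarial errors. They proved that on the line both converge in polynomial time if the relative error is below $1/(4n^2)$. They left open what happens for larger errors and in higher dimensions. Chazelle and Wang \cite{CW17} later studied agents who may stop short of the mass center. They bounded the sum of the squared displacements, and used the bound to prove convergence in the presence of stubborn agents. In both works, every new opinion is a convex combination of old ones. This fails when agents can overshoot by a constant fraction: the update matrices have negative entries, and the range of opinions can grow.

In the negative direction, HK systems with unequal confidence bounds are now known to admit non-convergent trajectories \cite{ET26,HOW26}. In those systems, one agent can influence another without being influenced in return. In the systems below, influence is always mutual and no agent is stubborn.

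\subsection{Our Contributions}

We consider the two models of \cite{BS15} in turn. In both, the perturbations are arbitrary numbers in $[-\eps,\eps]$ and may depend on the whole history.

\begin{itemize}
\item \textbf{Non-deterministic Hegselmann-Krause}: The update rule is
\begin{equation}\label{eq:nd}
x_{t+1}(i)=x_t(i)+(1+\eps_{i,t})F_t(i),\qquad F_t(i)=\frac1{|\cN_t(i)|}\sum_{j\in\cN_t(i)}\bigl(x_t(j)-x_t(i)\bigr).
\end{equation}
Our main result identifies the values of $\eps$ for which this system always converges on the line.

\begin{theorem}\label{thm:main}
Consider the system \eqref{eq:nd} with $d=1$.
\begin{enumerate}
\item[(a)] If $0<\eps\le1/2$, then every trajectory converges. From some time $T=O(n^6\log n)$ on, $G_t$ is a fixed disjoint union of cliques. For each constant $\eps_0<1/2$, we have $T=O(n^4)$ uniformly over $\eps\le\eps_0$. For $\rho\in(0,1)$, each clique stays in a fixed interval of length $\rho$ from time $T+\lceil\log(2\sqrt n/\rho)/\log(1/\eps)\rceil$ on.
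\item[(b)] If $\eps>1/2$, then for some $n$ there is a periodic trajectory in which every agent moves at every step.
\end{enumerate}
\end{theorem}

So the time bound of \cite{BS15} remains true when every step may be wrong by $49\%$, while errors of $51\%$ can keep a population in motion forever.

\item \textbf{Pairwise non-deterministic Hegselmann-Krause}: In the remark that closes \cite[Section 3]{BS15}, each neighbor has its own perturbation:
\begin{equation}\label{eq:pair}
x_{t+1}(i)=x_t(i)+\frac1{|\cN_t(i)|}\sum_{j\in\cN_t(i)}(1+\eps_{i,j,t})\bigl(x_t(j)-x_t(i)\bigr).
\end{equation}
One argument covers both models in \cite{BS15}. Their tolerance to noise is nevertheless quite different.

\begin{theorem}\label{thm:pair}
Consider the system \eqref{eq:pair}.
\begin{enumerate}
\item[(a)] For $d=2$ and every $\eps\in(0,1)$, there is a periodic trajectory with $O(\eps^{-22})$ agents in which, at every step, some agent moves by more than $1/2$.
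\item[(b)] For $d=1$ and every $\eps>1/3$, there is a non-constant periodic trajectory for some $n$.
\end{enumerate}
\end{theorem}

When $\eps<1/(n-1)$, the update matrices of \eqref{eq:pair} are stochastic, with positive diagonals, symmetric zero patterns, and positive entries bounded away from zero. Products of such matrices converge \cite{Lor05}. Hence, in every dimension $d\ge2$, the noise threshold for $n$ agents lies between $1/(n-1)$ and $O(n^{-1/22})$; surplus agents can be placed far away. An inverse-polynomial restriction on $\eps$ is therefore unavoidable for \eqref{eq:pair} in these dimensions. In contrast, \eqref{eq:nd} tolerates constant noise in each fixed dimension (Remark~\ref{rem:dim}).
\end{itemize}

\subsection{Our Techniques}

\paragraph{Convergence.}
We use the energy of Roozbehani, Megretski and Frazzoli \cite{RMF08}, and follow Martinsson \cite{Mar16} in counting steps by the energy they consume. That the energy survives undershooting goes back to \cite{CW17}. It survives overshooting because, on the line, the eigenvalues of the HK averaging matrix exceed $-1/3$. Energy does not bound how long separate clusters can wait before an overshooting agent reconnects them. For that we show that the room between two clusters shrinks more slowly than their spread.

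\paragraph{Periodic trajectories on the line.}
For $\eps>1/2$, a long chain can vibrate forever if its ends are held in place. The difficulty is to hold the ends using only agents who obey the rule. We borrow the end of the dumbbell of Wedin and Hegarty \cite{WH15}: a heavy cluster joined to the chain by light agents very close to it. Such a cluster normally creeps inward. If the light agents are repeatedly caught and released by the chain, however, they can overshoot the cluster and pull it outward. This requires the pull of the chain to fluctuate strongly, whereas near $\eps=1/2$ it is almost constant. We therefore insert a cascade of ever heavier clusters, each of which amplifies the relative fluctuation.

\paragraph{Pairwise noise.}
With pairwise noise, an agent can walk along a dense line of agents towards lower density, if the density changes slowly. We use two concentric polygons, with the sparse parts of each facing the dense parts of the other. Agents walk to a sparse part, jump to the other polygon, and land on both sides of one of its corners. Their presence there lets the adversary cancel the inward pull at the corner.

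\section{Convergence up to the Threshold}\label{sec:conv}

In this section $d=1$, $n\ge2$ and $0<\eps\le1/2$. Put
\[
\kappa=2\cos\frac{\pi}{n+1}\in[1,2),\qquad g=1-\kappa\eps .
\]
Then $g\ge1-2\eps$, and also $g\ge1-\kappa/2=\Omega(1/n^2)$. We write $D_t(i)=|\cN_t(i)|$, write $i\sim j$ if $i$ sees $j$, and omit $t$ when it is fixed.

\subsection{Energy}

The next lemma uses the weight-shifting argument of Motzkin and Straus \cite{MS65}. The inequality $N\le\kappa P$ in its proof is a relative of the symmetrization inequality of Siegmund-Schultze and von Weizs\"acker \cite{SW07}.

\begin{lemma}\label{lem:spec}
For any configuration on the line and any $f\in\R^n$,
\[
\sum_{i<j,\ i\sim j}(f_i-f_j)^2\le\frac{2\kappa}{\kappa+1}\sum_iD(i)f_i^2 .
\]
\end{lemma}
\begin{proof}
Color $i$ according to whether $f_i\ge0$. For $w\in\R^n$, let $P(w)$ be the sum of $w_iw_j$ over ordered pairs $i\sim j$ of the same color, including $i=j$. Let $N(w)$ be the corresponding sum over pairs of different colors. We claim that $N(w)\le\kappa P(w)$ for all $w\ge0$.

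Among the minimizers of $\kappa P-N$ on the simplex $\{w\ge0:\sum_i w_i=1\}$, take one with smallest support. Suppose the support contains two adjacent agents $i\ne j$ of the same color. Along the direction $e_i-e_j$, the function $N$ is affine. So is $P$, whose quadratic coefficient is $1+1-2=0$. We can then make $w_i$ or $w_j$ vanish without increasing $\kappa P-N$, a contradiction.

So the support induces a graph $H$ that is properly two-colored, once loops are ignored. Order the agents by position. Two neighbors on the same side of an agent are adjacent, so each vertex of $H$ has at most one neighbor on each side. Thus $H$ is a disjoint union of paths, and its largest adjacency eigenvalue is at most $\kappa$. This gives $N(w)\le\kappa\|w\|_2^2=\kappa P(w)$ at the minimizer, and the claim follows.

Now take $w_i=|f_i|$ and $Q=\sum_iD(i)f_i^2$. The AM-GM inequality gives $P+N\le Q$, and the claim gives $N-P\le\frac{\kappa-1}{\kappa+1}(P+N)$. The left side of the lemma equals $Q+N-P$, which is at most $\frac{2\kappa}{\kappa+1}Q$.
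\end{proof}

\begin{lemma}\label{lem:energy}
Let $K_t=\sum_iD_t(i)F_t(i)^2$. Then $\sum_{t\ge0}K_t\le5n^2/g$.
\end{lemma}
\begin{proof}
Let $\cE(x)=\sum_{i<j}\min\{(x(i)-x(j))^2,1\}\in[0,n^2/2]$ and $\Delta=x_{t+1}-x_t$. In $\cE(x_{t+1})$, bound each minimum by its first argument if $i\sim j$ at time $t$, and by $1$ otherwise. This gives
\[
\cE(x_t)-\cE(x_{t+1})\ge2\sum_iD(i)F(i)\Delta_i-\sum_{i<j,\ i\sim j}(\Delta_i-\Delta_j)^2 .
\]
We have $F(i)\Delta_i\ge\Delta_i^2/(1+\eps)$ and $|\Delta_i|\ge|F(i)|/2$. By Lemma~\ref{lem:spec}, the right side is at least
\[
\Bigl(\frac2{1+\eps}-\frac{2\kappa}{\kappa+1}\Bigr)\sum_iD(i)\Delta_i^2=\frac{2g}{(1+\eps)(\kappa+1)}\sum_iD(i)\Delta_i^2\ge\frac g9K_t .
\]
Summing over $t$ proves the lemma.
\end{proof}

Each step $t$ has exactly one of three types:
\begin{enumerate}
\item[S1)] $G_t$ is not a disjoint union of cliques.
\item[S2)] $G_t$ is a disjoint union of cliques, and $G_{t+1}\ne G_t$.
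\item[S3)] $G_t$ is a disjoint union of cliques, and $G_{t+1}=G_t$.
\end{enumerate}
In the last two cases we call the cliques \emph{clusters}. If a cluster has mean $m$, then an agent at $m+u$ moves to $m+w$, where $|w|\le\eps|u|\le1/2$. So no edge is lost in such a step. The means of two clusters differ by more than $1$, so agents of different clusters also keep their order.

\begin{lemma}\label{lem:count}
There are $O(n^4/g)$ steps of type S1 and $O(n^3/g)$ steps of type S2.
\end{lemma}
\begin{proof}
At a step of type S1, two non-adjacent agents have a common neighbor. So some edge is longer than $1/2$. Let $U$ be the set of agents at or to the left of its left endpoint. Then $\sum_{i\in U}D(i)F(i)$ is the total length of the edges leaving $U$, which exceeds $1/2$. Since $\sum_iD(i)\le n^2$, the Cauchy-Schwarz inequality gives $K_t\ge1/(4n^2)$.

At a step of type S2, we claim that $K_t+K_{t+1}\ge1/(100n)$. Suppose $K_t<1/(100n)$. Then every agent in a cluster of size $c$ has $|u|\le1/(10c)$, and hence $|w|\le1/(20c)$. Take the leftmost cluster that acquires a new edge, and an agent $i$ in it incident to such an edge. At time $t+1$, all new neighbors of $i$ lie at least $9/10$ to its right. Its own cluster contributes at least $-1/10$ to $D_{t+1}(i)F_{t+1}(i)$. Thus $D_{t+1}(i)F_{t+1}(i)\ge4/5$ and $K_{t+1}\ge16/(25n)$, proving the claim.

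Both counts now follow from Lemma~\ref{lem:energy}.
\end{proof}

\subsection{Clusters cannot wait long}

We need an inequality about one step of one cluster. Here $\E$ denotes the average over the cluster, and $z_+=\max(z,0)$.

\begin{lemma}\label{lem:one}
Suppose $\E u=0$ and $|w|\le|u|/2$ pointwise. Put $b=\E w$ and $u'=w-b$, and let
\[
a=\E u_+,\qquad R=\max u,\qquad a'=\E u'_+,\qquad R'=\max u' .
\]
Then \textup{(i)} $2a'\le a+|b|$, and \textup{(ii)} $3b+4a'\le2a+R+R'$.
\end{lemma}
\begin{proof}
Since $\E|u|=2a$, we have $|b|\le\E|w|\le a\le R$. Hence $2a'=\E|w-b|\le a+|b|$. This proves (i), and also (ii) when $b\le0$.

Let $b>0$, and put $M=\max w=b+R'$. Pointwise, $(w-b)_+\le(R'/M)\,w_+$. There are two cases.
\begin{itemize}
\item Suppose $b\le R/2$. Using $\E w_+\le(a+b)/2$ and then $a\ge b$, we get
\[
4a'\le\frac{2(a+b)R'}M\le2a+\frac{2b(R'-b)}M .
\]
Therefore $3b+4a'-2a\le b+4bR'/M\le b+M=2b+R'\le R+R'$.

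\item Suppose $b>R/2$. Then $w>b$ only at agents with $u<0$. If these form at most a quarter of the cluster, then $4a'\le R'$, and (ii) follows from $3b\le2a+R$. Otherwise $b\le a\le3R/4$. The agents with $u<0$ contribute at most $a/2$ to $\E w_+$, so $4a'\le2aR'/M\le2a-2b^2/M$. Therefore
\[
3b+4a'-2a-R'\le4b-\Bigl(M+\frac{2b^2}M\Bigr)\le(4-2\sqrt2)\,b\le R.\qedhere
\]
\end{itemize}
\end{proof}

Let $\sigma_s^2=\E u^2$ be the variance of a cluster at time $s$, and let $b$ be the displacement of its mean. Then
\begin{equation}\label{eq:var}
\sigma_{s+1}^2+b^2=\E w^2\le\eps^2\sigma_s^2 .
\end{equation}
So, while the cluster stays isolated, its mean travels at most $\sigma_s$ in total after time $s$. Also $|u|\le\sqrt n\,\sigma_s$. Writing $m_s$ for the mean at time $s$, every agent $i$ of the cluster therefore satisfies
\begin{equation}\label{eq:stay}
|x_{s'}(i)-m_s|\le2\sqrt n\,\sigma_s
\end{equation}
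for $s'=s$, and for every $s'>s$ with $G_s=\dots=G_{s'-1}$.

\begin{lemma}\label{lem:wait}
There is $\tau=O(n\log n)$ such that, after $\tau$ consecutive steps of type S3, every step has type S3. If $\eps<1/2$, one may instead take $\tau=O((\log n)/(1-2\eps))$.
\end{lemma}
\begin{proof}
Fix two consecutive clusters during a run of S3 steps. Apply Lemma~\ref{lem:one} to the left cluster and to the mirror image of the right one. Let $a_s$, $R_s$, $b_s$, $\beta_s$ and $V_s^2$ be the sums over the two clusters of $a$, $R$, $b$, $|b|$ and $\sigma_s^2$ at time $s$. Let $1+\gamma_s$ be the distance between the two means. Then $\gamma_{s+1}=\gamma_s-b_s$. Since the clusters do not see each other, $\gamma_s>R_s$. Define
\[
\Psi_s=\gamma_s-a_s .
\]
In a single cluster, some agent has $u\le0$, so $a\le(1-1/n)R$. Also $-(n-1)R\le u\le R$, so $\E u^2\le nRa\le nR^2$. It follows that
\begin{equation}\label{eq:start}
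V_s^2\le n\gamma_s^2,\qquad\Psi_s>R_s/n\ge V_s/n^{3/2}.
\end{equation}

Adding the two instances of Lemma~\ref{lem:one}(ii) gives $3(\gamma_s-\gamma_{s+1})+4a_{s+1}\le2a_s+\gamma_s+\gamma_{s+1}$, that is,
\[
\Psi_{s+1}\ge\Psi_s/2 .
\]
By \eqref{eq:var}, $V_{s+1}^2\le\eps^2V_s^2-\beta_s^2/2$. So each step multiplies $V_s/\Psi_s$ by at most $2\eps$. The factor is also at most $1-1/(36n)$:
\begin{itemize}
\item If $\beta_s\ge\gamma_s/6$, then \eqref{eq:start} gives $V_{s+1}^2\le\frac14V_s^2\bigl(1-\frac1{18n}\bigr)$.
\item If $\beta_s<\gamma_s/6$, then Lemma~\ref{lem:one}(i) gives $\Psi_{s+1}\ge\gamma_s-\frac32\beta_s-\frac12a_s\ge\frac34\Psi_s$, and the factor is at most $2/3$.
\end{itemize}
Initially $V_s/\Psi_s\le n^{3/2}$. Hence, after $\tau$ steps, $4\sqrt n\,V_s<\Psi_s\le\gamma_s$ for every pair of consecutive clusters. By \eqref{eq:stay} and induction on $s'$, no new edge ever appears.
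\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
A step of type S3 is followed by one of type S2 or S3. By Lemma~\ref{lem:wait}, each finite maximal run of S3 steps is shorter than $\tau$, and it is followed by an S2 step. By Lemma~\ref{lem:count}, all steps from some time $T=O((n^4+\tau n^3)/g)$ on have type S3. The bounds on $g$ and $\tau$ give both estimates for $T$. Finally, $\sigma_T\le1/2$ for each cluster, so $\sigma_s\le\eps^{s-T}/2$ for $s\ge T$. Now \eqref{eq:stay} gives the claim about intervals, and with it convergence.
\end{proof}

\begin{remark}\label{rem:dim}
In $\R^d$, the system \eqref{eq:nd} converges whenever $\eps<3^{-d}$. Indeed, the neighbors of a vertex of $H$ in Lemma~\ref{lem:spec} lie in a unit ball and are pairwise more than $1$ apart, so there are at most $3^d$ of them. Applying that lemma to each coordinate with $\kappa=3^d$ gives Lemma~\ref{lem:energy}. The count of S1 steps follows by projecting onto the direction of a long edge. After the last such step, clusters can only merge, so the graph stabilizes and the clusters contract as in \eqref{eq:var}.
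\end{remark}

\section{Periodic Trajectories above the Threshold}\label{sec:line}

A trajectory that is legal for one value of $\eps$ is legal for all larger values, so we assume $\eps<1$. We prescribe the motion of groups of agents and then check that the adversary can produce it.

\begin{definition}
A \emph{design} is a finite set of \emph{sites} $p$, with real masses $\mu(p)>0$ and periodic positions $y_t(p)\in\R$, such that no two sites are ever at distance exactly $1$. A site sees the sites within distance $1$, including itself. Let $W_t(p)$ be the total mass that $p$ sees. The \emph{pull} on $p$ is
\[
f_t(p)=\sum_{p'\text{ seen by }p}\mu(p')\bigl(y_t(p')-y_t(p)\bigr).
\]
The site $p$ is \emph{regular} if, for all $t$,
\begin{equation}\label{eq:reg}
\bigl|W_t(p)\bigl(y_{t+1}(p)-y_t(p)\bigr)-f_t(p)\bigr|<\eps\,|f_t(p)| .
\end{equation}
\end{definition}

Regularity is unchanged if all masses are multiplied by a constant. It is also an open condition: for a fixed common period, small changes of masses and positions preserve who sees whom, and keep regular sites regular.

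If all sites are regular, we can therefore make the masses rational, and then integral. Replacing each site $p$ by $\mu(p)$ agents gives a periodic trajectory of \eqref{eq:nd}. Since $\eps<1$, inequality \eqref{eq:reg} forces every agent to move at every step. It thus suffices to find a design in which all sites are regular. We begin with one that has two exceptions.

\begin{definition}
A \emph{left pin} is a stationary site that is always strictly to the left of all other sites, always sees the same sites, and whose pull alternates between two values $H>L>0$. Its \emph{ratio} is $L/H$. A \emph{right pin} is defined by reflection.
\end{definition}

\begin{lemma}\label{lem:chain}
If $\eps>1/2$, there is a design with a left pin and a right pin that do not see each other, in which all other sites are regular.
\end{lemma}
\begin{proof}
Take sites $0,\dots,N$ of unit mass, with $N\ge2$ and
\begin{equation}\label{eq:chain}
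y_t(j)=\frac{2j}3+z_t(j),\qquad z_t(j)=\frac{(-1)^{j+t}}{10}\sin\frac{\pi j}N .
\end{equation}
Two distinct sites see each other exactly when they are consecutive. An interior site has $W=3$, step $-2z_t(j)$ and pull $-2(1+\cos\frac\pi N)z_t(j)$. So it is regular if $3/(1+\cos\frac\pi N)<1+\eps$, which holds for large $N$. Site $0$ is stationary, with pull $\frac23\pm\frac1{10}\sin\frac\pi N$. Site $N$ is similar.
\end{proof}

\subsection{Replacing a pin}

Fix a small $\delta>0$. Let $\theta_t=\delta/2$ for even $t$ and $\theta_t=1$ for odd $t$.

\begin{definition}
Let $\Pi=(q_t)$ be a real sequence with a given even period $2\ell$, and with $q_t\ne\theta_t$ for all $t$. Put $c_t=1$ if $q_t>\theta_t$, and $c_t=0$ otherwise. We call $\Pi$ a \emph{pattern} if
\begin{equation}\label{eq:pat}
|q_{t+1}-c_t|<\eps\,|q_t-c_t|\qquad\text{for all }t.
\end{equation}
With sums taken over one period, define
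\[
c(\Pi)=\Bigl(\sum_{t\text{ even}}c_t,\ \sum_{t\text{ odd}}c_t\Bigr),\qquad q(\Pi)=\Bigl(\sum_{t\text{ even}}q_t,\ \sum_{t\text{ odd}}q_t\Bigr).
\]
\end{definition}

Let $B$ be a left pin. After translating, rescaling all masses and shifting time, assume that $B$ is at $0$, has mass $1$, and has pull $H$ at even times and $L$ at odd times. Given two patterns $\Pi,\Pi'$ and a number $h>0$, we \emph{extend} the design as follows.
\begin{itemize}
\item Move $B$ to the position $h\theta_t$ at time $t$.
\item Add a stationary site $A$ of mass $1/h$ at $-1$.
\item For $\Pi=(q_t)$, of period $2\ell$, add $\ell$ \emph{satellites} at the positions $-1+hq_{t+2j}$, $0\le j<\ell$, each of mass $z$. Do the same for $\Pi'$, with mass $z'$.
\end{itemize}

\begin{lemma}\label{lem:ext}
Suppose $c(\Pi)$ and $c(\Pi')$ are linearly independent, and $(H,L)=\alpha\,c(\Pi)+\alpha'c(\Pi')$ with $\alpha,\alpha'>0$. For all small $h$, there are masses $z=\alpha+O(h)$ and $z'=\alpha'+O(h)$ such that $B$ and the satellites are regular, and all previously regular sites remain regular. The site $A$ sees only itself and the satellites. Its pulls at even and odd times are the two coordinates of
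\[
h\bigl(z\,q(\Pi)+z'q(\Pi')\bigr).
\]
Old sites that did not see $B$ keep their neighbors and their pulls.
\end{lemma}
\begin{proof}
All data other than $h$ are fixed, and implicit constants may depend on them. The old sites other than $B$ stay a fixed positive distance to the right of $0$. So for small $h$ they see no new site, and by openness the regular ones remain regular. The new sites all see each other. The distance from $A$ to $B$ is $1+h\theta_t>1$. A satellite at $-1+hq_t$ is at distance $1+h(\theta_t-q_t)$ from $B$, so it sees $B$ exactly when $c_t=1$. This gives the claims about $A$ and the old sites.

We choose $z,z'$ so that
\[
W_t(B)\,h(\theta_{t+1}-\theta_t)=f_t(B)\qquad\text{for all }t.
\]
The old neighbors of $B$ have a constant total mass $W^\circ$. They contribute $H-W^\circ h\theta_t$ or $L-W^\circ h\theta_t$ to its pull. All even shifts of both patterns are present, so the equation depends only on the parity of $t$. We thus have two linear equations in $(z,z')$, with coefficients polynomial in $h$. At $h=0$ they read $z\,c(\Pi)+z'c(\Pi')=(H,L)$. This system is nonsingular, so for small $h$ there is a solution $(\alpha,\alpha')+O(h)$. For this solution, the left side of \eqref{eq:reg} vanishes at $B$ and the right side does not. Hence $B$ is regular.

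A satellite at $-1+hq_t$ sees mass $1/h+O(1)$ and has pull $c_t-q_t+O(h)$. Its step is $h(q_{t+1}-q_t)$. The two sides of \eqref{eq:reg} are therefore within $O(h)$ of the two sides of \eqref{eq:pat}, so it is regular for small $h$.
\end{proof}

The first application reduces the ratio of the pin.

\begin{lemma}\label{lem:amp}
Let $\eps>1/3$, let $k\ge2$ be an integer, and let $B$ have ratio $r<1-1/k$. Then there is an extension as in Lemma~\ref{lem:ext} in which $A$ is a left pin of ratio at most $(1-\frac1{10k})r$.
\end{lemma}
\begin{proof}
Let $\Pi_1$ have period $2$, with $(q_0,q_1)=(\delta,1-\delta)$. Let $\Pi_k$ have period $2k$, with
\[
q_0=\delta,\qquad q_t=1-(-1/3)^t\quad(1\le t\le2k-2),\qquad q_{2k-1}=1-3^{-(2k-1)} .
\]
In both sequences, $c_t=1$ except at the last index of the period. Each quotient $|q_{t+1}-c_t|/|q_t-c_t|$ tends to $0$ or $1/3$ as $\delta\to0$, so both are patterns for small $\delta$. We have
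\[
c(\Pi_1)=(1,0),\qquad q(\Pi_1)=(\delta,1-\delta),\qquad c(\Pi_k)=(k,k-1).
\]
The first coordinate of $q(\Pi_k)$ is at most $k-1-\frac19+\delta$, and the second is at least $k$.

Apply Lemma~\ref{lem:ext} to $\Pi_1$ and $\Pi_k$, with $\alpha'=L/(k-1)$ and $\alpha=H-k\alpha'>0$. All $q_t$ are positive, so $A$ is strictly leftmost and both of its pulls are positive. As $h\to0$, these pulls divided by $h$ tend to limits $L'$ at even times and $H'$ at odd times, where
\[
L'\le\Bigl(1-\frac1{9(k-1)}\Bigr)L+\delta H,\qquad H'\ge(1-\delta)H .
\]
Take $\delta$ small, and then $h$ small.
\end{proof}

The second application removes a pin whose ratio is small.

\begin{lemma}\label{lem:close}
Let $\eps>1/2$. There is $r_0>0$ with the following property. If $B$ has ratio less than $r_0$, then there is an extension as in Lemma~\ref{lem:ext} in which a small periodic displacement of $A$ makes $A$ regular, and keeps all regular sites regular.
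\end{lemma}
\begin{proof}
Let $\Pi_*$ have period $4$, with values $(\delta,\frac45,-\frac25,-\frac15)$. Here $(c_0,\dots,c_3)=(1,0,0,0)$. For small $\delta$, all four quotients $|q_{t+1}-c_t|/|q_t-c_t|$ are at most $1/2$. So $\Pi_*$ is a pattern, with $c(\Pi_*)=(1,0)$ and $q(\Pi_*)=(\delta-\frac25,\frac35)$.

Apply Lemma~\ref{lem:ext} to $\Pi_*$ and $\Pi_2$, with $\alpha=H-2L$ and $\alpha'=L$. By taking $\delta$ and $r_0$ small, and then $h$ small, we make the pulls on $A$, divided by $hH$, as close as we like to $-\frac25$ at even times and $\frac35$ at odd times.

Now place $A$ at $-1+h^2H/2$ at even times, and at $-1$ at odd times. For small $h$, this does not change who sees whom. It changes the pull on a satellite by $O(h)$, so the satellites remain regular by the last paragraph of the proof of Lemma~\ref{lem:ext}. It changes the pull on $A$ by $O(h^2)$, and no other site sees $A$. The step of $A$, multiplied by $W_t(A)$, is $-hH/2+O(h^2)$ at even times and $hH/2+O(h^2)$ at odd times. Since
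\[
\bigl|-\tfrac12+\tfrac25\bigr|<\eps\cdot\tfrac25\qquad\text{and}\qquad\bigl|\tfrac12-\tfrac35\bigr|<\eps\cdot\tfrac35,
\]
the site $A$ is regular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Start with the design of Lemma~\ref{lem:chain}. Choose $k\ge2$ such that its left pin has ratio less than $1-1/k$. Finitely many applications of Lemma~\ref{lem:amp}, all with this $k$, bring the ratio below $r_0$. Lemma~\ref{lem:close} then leaves the right pin as the only irregular site. These operations do not affect the right pin, apart from rescaling masses and shifting time. Reflect the line and repeat them. In the resulting design, every site is regular.
\end{proof}

\section{Pairwise Non-Deterministic Hegselmann-Krause Model}\label{sec:pair}

Suppose an agent at $p$ sees $W$ agents, at positions $x_j$. Under \eqref{eq:pair}, it can move to $p'$ exactly when the \emph{defect} $Wp'-\sum_jx_j$ can be written as
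\begin{equation}\label{eq:defect}
Wp'-\sum_jx_j=\sum_je_j(x_j-p)\qquad\text{with all }|e_j|\le\eps .
\end{equation}
We say that such coefficients $e_j$ \emph{absorb} the defect. Agents at the same point may use different coefficients.

\subsection{The plane}

Let $k$ be a large integer. All implicit constants in this subsection are absolute. Put
\[
s=\frac1{k+1/4},\qquad u=\frac{s^2}{32},\qquad m=k^6,\qquad N=k^{10}.
\]
Take a regular $N$-gon with side length $(2m+1)s$. Its circumradius is $r=\Theta(k^{15})$. Obtain a second polygon by rotating the first through $\pi/N$ about its center and enlarging it to circumradius $r+1-2u$. Each vertex of either polygon \emph{faces} the midpoint of a side of the other, along a common ray from the center.

Divide every side of both polygons into $2m+1$ equal parts, and place agents as follows.
\begin{itemize}
\item A division point $j$ steps from the nearest vertex of its polygon, where $1\le j\le m$, is a \emph{post of rank $j$}. It holds $k^2+m-j$ agents.
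\item The midpoint of a side is a \emph{launcher}. It holds two agents, and lies halfway between two posts of rank $m$.
\item At a vertex $v$, let $\nu$ be the unit vector towards the facing launcher. The two \emph{pads} $v\pm u\nu$ hold one agent each. The \emph{hook} $v+\eta\nu$ holds $k^4$ agents, where
\[
\eta=\frac2{W_0},\qquad W_0=2\sum_{j=1}^k(k^2+m-j)=\Theta(k^7).
\]
\end{itemize}
The number of agents is $\Theta(Nm^2)=\Theta(k^{22})$. The configuration is symmetric about every line through the center and a vertex.

Index the division points of the inner polygon by consecutive integers, and those of the outer polygon by consecutive half-integers, modulo $N(2m+1)$. A launcher has the index halfway between those of its two posts. A hook or pad has the index of its vertex and belongs to the same polygon. Align the two numberings so that each vertex has the same index as the facing launcher.

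\begin{lemma}\label{lem:see}
Let $k$ be large. Two agents of the same polygon see each other exactly when their indices differ by at most $k$. The only edges between the polygons are those joining each launcher to the hook and both pads of the facing vertex.
\end{lemma}
\begin{proof}
The point of a polygon with index $i$ lies within $O(r/N^2)=O(k^{-5})$ of the point of its circumcircle at angle $2\pi i/(N(2m+1))$. Consider two agents whose indices differ cyclically by $j\in\frac12\mathbb Z_{\ge0}$. If $j>2k$, they are more than $1$ apart. Otherwise their squared distance is
\[
(js)^2+z^2+O(k^{-5}),
\]
where $z$ is the difference of the two circumradii, corrected by any hook or pad offsets.

Within one polygon, $|z|\le2u$. The claim follows from $ks=1-s/4$ and $(k+\frac12)s=1+s/4$.

For different polygons, at most one of the two agents is at a hook or pad, so $1-3u\le|z|\le1-u$. If $j\ge1/2$, the squared distance is at least $8u+1-6u-O(k^{-5})>1$. If $j=0$, it is less than $1$. The case $j=0$ consists exactly of the pairs in the statement.
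\end{proof}

\begin{lemma}\label{lem:moves}
There is a constant $C$ such that, for large $k$ and $\eps\ge C/k$, the following moves are legal.
\begin{enumerate}
\item An agent at a post can move to any point of its side within distance $2s$. In particular, it can stay.
\item An agent at a hook can stay.
\item An agent at a pad can move to either of the two adjacent posts of rank $1$.
\item An agent at a launcher can move to either pad of the facing vertex.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case we absorb the defect with coefficients of size $O(1/k)$.

\emph{Posts.} Let the post have rank $j$ and hold $M\ge k^2$ agents. Put the origin at the post and make its side horizontal. Each post that it sees holds $M+O(k)$ agents. It sees a hook and pads only if $j\le k$, in which case $M\ge k^6$. So $W=O(kM)$.

If $j>k$, all agents that it sees lie on its side, and the vertical defect is zero. Let $j\le k$. The posts beyond the vertex contribute $O(k^7/N)=O(k^{-3})$ to the vertical defect. The hook contributes $O(k^4\eta)=O(k^{-3})$, and the two pads cancel. A pad has vertical offset of size $\Theta(k^{-2})$. So a coefficient $O(1/k)$ on one pad absorbs the vertical defect, and adds only $O(1/k)$ to the horizontal defect.

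For the horizontal defect, pair the posts that lie equally many steps to the left and to the right. Each of the at most $k$ pairs contributes $O(k+M/N)$. At most one post is unpaired, and all remaining agents together contribute $O(M)$. The term $Wp'$ is $O(Ws)=O(M)$. So the horizontal defect is $O(M)$. The next $k$ posts in the direction away from the nearest vertex lie on the same side. The position vectors of their agents add up to a horizontal vector of length $\Theta(kM)$. A common coefficient $O(1/k)$ on these agents absorbs the horizontal defect.

In the other three cases, put the origin at the vertex $v$ and let $\nu$ point upward. The posts of rank at most $k$ next to $v$ have height $O(1/N)$. The facing launcher has height $1+O(k^{-2})$.

\emph{Hooks.} The hook and its pads all see the same $W=W_0+k^4+4$ agents. By symmetry, $\sum_jx_j$ is vertical. Its height is
\[
2\bigl(1+O(k^{-2})\bigr)+k^4\eta+O(W_0/N)=2+O(k^{-2}).
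\]
Since $W\eta=2+O(k^{-3})$, the defect for staying is vertical and of size $O(k^{-2})$. A coefficient $O(k^{-2})$ on the launcher absorbs it.

\emph{Pads.} By the same computation, the defect has horizontal part $O(W/k)$ and vertical part $O(1)$. Put the coefficient $\alpha+\beta$ on the agents at posts to the right of $v$, and $\alpha-\beta$ on those to the left. By symmetry, the $\alpha$ term in \eqref{eq:defect} is vertical, of length $\Theta(|\alpha|uW)$. The $\beta$ term is horizontal, of length $\Theta(|\beta|W)$. So $\alpha=O(k^{-5})$ and $\beta=O(1/k)$ suffice.

\emph{Launchers.} A launcher sees the $k^4$ agents of the hook and $O(k^3)$ other agents. By symmetry, the defect for moving to a pad is vertical. Its size is $O(k^4u+k^4\eta+k^3)=O(k^3)$. The hook lies directly below the launcher, at distance $1-o(1)$. A common coefficient $O(1/k)$ on its agents absorbs the defect.
\end{proof}

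\begin{proof}[Proof of Theorem~\ref{thm:pair}(a)]
Choose $k=O(1/\eps)$ large enough for Lemma~\ref{lem:moves}. Make the following moves simultaneously.
\begin{itemize}
\item Each launcher sends one agent to each pad of the facing vertex.
\item At each vertex, the two agents at the pads move to the two posts of rank $1$, one to each.
\item Each post of rank $j<m$ sends one agent to the adjacent post of rank $j+1$.
\item Each post of rank $m$ sends one agent to the adjacent launcher.
\end{itemize}
All other agents stay. Every point receives as many agents as it sends, so the new configuration is the old one with the agents permuted. Repeating the same moves yields the powers of this permutation, and hence a periodic trajectory. At every step, the agents at the launchers move by more than $1/2$.
\end{proof}

\subsection{The line}

\begin{proof}[Proof of Theorem~\ref{thm:pair}(b)]
Assume $1/3<\eps<1$. Call a site of a design \emph{weakly regular} if \eqref{eq:reg} holds with $|f_t(p)|$ replaced by
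\[
\bar f_t(p)=\sum_{p'\text{ seen by }p}\mu(p')\,\bigl|y_t(p')-y_t(p)\bigr| .
\]
This condition is open, is invariant under rescaling the masses, and is implied by regularity. By \eqref{eq:defect}, a design whose sites are all weakly regular yields a periodic trajectory of \eqref{eq:pair}.

Start from \eqref{eq:chain} with $N=2$. The middle site moves, and it is weakly regular because $\frac25<\frac43\eps$. Lemmas~\ref{lem:ext} and~\ref{lem:amp} apply for $\eps>1/3$, and by openness they preserve weak regularity of old sites. So the ratio of the left pin can be made as small as we like. Only Lemma~\ref{lem:close} needs a change. In its proof, replace $\Pi_*$ by the sequence of period $2\ell$ given by
\[
q_0=\delta,\qquad q_1=\tfrac45,\qquad q_t=-\tfrac45\cdot3^{1-t}\quad(2\le t<2\ell).
\]
If $\delta$ is small in terms of $\ell$ and $\eps$, this is a pattern, and its vector $c(\Pi)$ is $(1,0)$. Take $\ell$ large, then $\delta$ and the ratio small, and finally $h$ small. The pair $(f_t(A),\bar f_t(A))/(hH)$ is then as close as we like to $(-\frac3{10},\frac3{10})$ at even times, and to $(\frac7{10},\frac9{10})$ at odd times. Place $A$ at $-1+\frac25h^2H$ at even times and at $-1$ at odd times. Since
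\[
\bigl|-\tfrac25+\tfrac3{10}\bigr|<\eps\cdot\tfrac3{10}\qquad\text{and}\qquad\bigl|\tfrac25-\tfrac7{10}\bigr|<\eps\cdot\tfrac9{10},
\]
the site $A$ is weakly regular. The other sites are handled as in Lemma~\ref{lem:close}. Treating the right pin in the same way completes the proof.
\end{proof}

\section{Future Directions}

\begin{itemize}
\item We have not determined the threshold of the pairwise model on the line. It converges for $\eps<1/(n-1)$, and can cycle for $\eps>1/3$. Does it tolerate any constant amount of noise?

\item For $d\ge2$, the threshold of the model \eqref{eq:nd} lies between $3^{-d}$ and $1/2$. What is its value in the plane? For the pairwise model in the plane, what is the right exponent between $1/22$ and $1$?

\item For fixed $\eps<1/2$, the worst-case value of $T$ in Theorem~\ref{thm:main} lies between $\Omega(n^3)$, which holds even without noise \cite{YG26}, and $O(n^4)$. Can the adversary delay convergence by more than a constant factor?

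\item The cascade in Section~\ref{sec:line} uses rapidly growing masses. How many agents does a periodic trajectory need as $\eps$ decreases to $1/2$?
\end{itemize}

\end{document}
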